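# A complexity dichotomy for scheduling equal-length jobs with convex resource costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Scheduling, Equal processing times, Resource leveling, Convex costs, Computational complexity

**Abstract.** We consider non-preemptive jobs with a common processing time $p$ and individual release dates and deadlines. Each job belongs to one of a fixed number of classes, which determines its resource requirements. Each resource has a fixed convex cost function. Kis and Szögi solved the case of one class in polynomial time, and asked for the complexity of the problem with several resource types on parallel machines. We classify all problems of this kind in which every class uses a resource of bounded capacity, such as the machines, or of superlinear cost. Either the cost splits, up to a linear term, into independent copies of the one-class problem, or the problem is strongly NP-hard for every fixed $p\ge4$. For capacity constraints without costs, the same dichotomy holds for every $p\ge 2$. In particular, the open problem of Kis and Szögi is strongly NP-hard with two machines, two resource types and $p=2$.

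## 1. Introduction

We study the following family of scheduling problems. There are $n$ jobs $J_1,\dots,J_n$ of the same integer length $p$. Job $J_i$ has an integer release date $r_i$, an integer deadline $d_i$, and one of $\nu$ *classes*. A schedule $\mathcal S$ chooses start times $S_i\in[r_i,d_i-p]$. Its *load* $\ell^{\mathcal S}(t)\in\mathbb Z_+^\nu$ counts, class by class, the jobs with $S_i\le t<S_i+p$. For a fixed function $F:\mathbb Z_+^\nu\to\mathbb Q\cup\{+\infty\}$, computable in polynomial time, problem $P(F)$ is

$$\min_{\mathcal S}\int_{r_{\min}}^{d_{\max}}F(\ell^{\mathcal S}(t))\,dt,$$

where $r_{\min}=\min_i r_i$ and $d_{\max}=\max_i d_i$.

We identify a class $a$ with its unit vector. We write $x(B)=\sum_{a\in B}x_a$, $|x|=\sum_a x_a$ and $\Delta_aF(x)=F(x+a)-F(x)$. A set is *down-closed* if it contains every nonnegative integer vector below any of its members. Throughout, we assume the following.

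- **(F1)** The set $\operatorname{dom}F=\{x\mid F(x)<\infty\}$ is down-closed and contains the unit vectors.
- **(F2)** Marginal costs do not decrease: $\Delta_aF(x)\le\Delta_aF(y)$ for every class $a$ and all $x\le y$ in $\operatorname{dom}F$.
- **(F3)** For every class $a$, $F(ja)/j\to+\infty$ as $j\to\infty$.

The main example is

$$F(x)=\sum_k f_k\Big(\sum_a\mu_{ka}x_a\Big).$$

Here a job of class $a$ needs $\mu_{ka}\in\mathbb Z_+$ units of resource $R_k$. The function $f_k$ is convex, and it is infinite above the capacity of $R_k$, if there is one. Parallel machines are one such resource. Condition (F1) says that each job can run alone, and (F2) follows from convexity. Condition (F3) holds if each class uses a resource of bounded capacity or superlinear cost.

Kis and Szögi (2024) solved the one-class problem, their $P_1$, in polynomial time. Their problem $P_3$ has $m$ machines and several resource types, and each job needs one unit of one type. They solved $P_3$ under restrictions on the time windows and left its general complexity open. We answer the wider question of how far the tractability of $P_1$ extends.

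Call $F$ *decomposable* if the classes can be partitioned into sets $B_1,\dots,B_q$ so that

$$F(x)=\sum_{i=1}^q g_i(x(B_i))+\sum_a\lambda_ax_a$$

for some univariate functions $g_i$ and rationals $\lambda_a$. Then $P(F)$ consists of $q$ independent one-class problems.

**Theorem 1.** *Let $F$ satisfy (F1)–(F3). If $F$ is decomposable, then $P(F)$ is solvable in polynomial time, with $p$ as part of the input. Otherwise, $P(F)$ is strongly NP-hard for every fixed $p\ge4$.*

We also treat feasibility. For a finite set $\Phi\subset\mathbb Z_+^\nu$, problem $Q(\Phi,p)$ asks whether some schedule has $\ell^{\mathcal S}(t)\in\Phi$ for all $t\in[r_{\min},d_{\max})$. A *product of simplices* is a set $\{x\mid x(B_i)\le m_i,\ i=1,\dots,q\}$, where the *groups* $B_i$ partition the classes and the *capacities* $m_i$ are positive integers. If $q=1$, it is a *simplex*.

**Theorem 2.** *Let $D$ be a finite down-closed set containing the unit vectors. If $D$ is a product of simplices, then $Q(D,p)$ is solvable in polynomial time. Otherwise, it is strongly NP-complete for every fixed $p\ge2$.*

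The polynomial cases follow from the algorithm of Kis and Szögi. Our contribution is that all the other cases are hard.

In Section 3 we reduce $Q(\Phi,p)$ to $P(F)$ for certain sets $\Phi$, called faces of $F$. In Section 4 we show that a single gadget with three ports makes $Q(\Phi,p)$ hard. We construct such gadgets for three types of sets in Section 5. In Section 6 we prove that every non-decomposable $F$ has a face of one of these types. Section 7 contains applications, including the classification of $P_3$.

## 2. Related work

Equal-length jobs with time windows are well understood when all jobs have the same resource requirements. Simons (1983) decides feasibility on identical machines. Brucker and Kravchenko (2008) minimize the total weighted completion time. Kis and Szögi (2024) minimize a convex function of the load.

With different requirements, the algorithms known to us need further restrictions. Błażewicz (1979) decides feasibility on parallel machines with one additional resource and requirements 0 or 1, for $p=1$. Kis and Szögi add convex costs to this model. They also solve $P_3$ for a constant number of machines when the jobs split into a constant number of sets with agreeable windows. Baptiste and Schieber (2003) schedule jobs that need either one machine or all of them, again for $p=1$; see also Dürr and Hurand (2011). Baptiste (2003) minimizes the total completion time of equal-length multiprocessor jobs on a fixed number of machines, with release dates but without deadlines.

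The closest hardness results use features that are absent here. Those for independent unit-time jobs in Błażewicz et al. (1983) let the number of resources or the capacities grow with the input. Simons and Sipser (1984) allow two windows per job. Bendotti et al. (2024) study the complexity of leveling a single resource, notably under precedence constraints.

Our reduction is most closely related to that of Elffers and de Weerdt (2014), who prove NP-completeness on one machine with two non-unit job lengths. We borrow their idea of carrying a bit over a long period by an inner and an outer job, with such pairs nested in two stacks. That two stacks can hold a subdivided planar graph is familiar from book embeddings (Bernhart and Kainen, 1979). Passing from a cost function to its minimizers is a standard step in valued constraint satisfaction. The new ingredients are the equal-length gadgets and the proof that they cover every non-decomposable function.

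## 3. Properties of schedules

We call $[t,t+1)$ *cell* $t$. A job with integer start time $s$ covers the cells $s,\dots,s+p-1$. The first lemma is a standard rounding argument.

**Lemma 1.** *A solvable instance of $Q(\Phi,p)$ has a solution with integer start times.*

**Proof.** Replace each $S_i$ by $\lceil S_i\rceil$. The windows are respected, and the new load in cell $t$ equals the old load at time $t$. □

**Lemma 2.** *If $Q(\Phi,p)$ is strongly NP-hard, then so is $Q(\Phi,p')$ for every fixed $p'\ge p$.*

**Proof.** Put $\psi(ip+j)=ip'+j$ for integers $i$ and $0\le j<p$, and interpolate linearly. Then $\psi$ is an increasing bijection of $\mathbb R$ with $\psi(t+p)=\psi(t)+p'$. Apply $\psi$ to all release dates, deadlines and start times. This gives a bijection between the schedules of the two instances that preserves the set of loads. □

For a set $T$ of classes, let $\mathbb Z_+^T$ denote the vectors supported on $T$. A finite set $\Phi$ is a *face* of $F$ if there are $x\in\operatorname{dom}F$, a set $T$, and a rational affine function $\varphi$ such that

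$$F(x+z)\ge\varphi(z)\quad\text{for all }z\in\mathbb Z_+^T,$$

and $\Phi$ is the set of those $z\in\mathbb Z_+^T$ for which equality holds.

**Example 1.** Let $F(x)=u^2$, where $u=x_b+2x_c$. For integer $u$ we have $u^2\ge3u-2$, with equality exactly for $u\in\{1,2\}$. Hence $\{b,2b,c\}$ is a face. It does not contain $0$, so a face may forbid idle time.

**Lemma 3.** *If $\Phi$ is a face of $F$ and $Q(\Phi,p)$ is strongly NP-hard, then $P(F)$ is strongly NP-hard for the same $p$.*

**Proof.** Take an instance of $Q(\Phi,p)$ with horizon $[0,L)$. We may assume that the class $a_i$ of each job lies in $T$. Let $L'=p\lceil L/p\rceil$. For each class $a$ and each window $[0,p],[p,2p],\dots,[L'-p,L']$, add $x_a$ jobs of class $a$ with that window. Every schedule now costs at least

$$L\varphi(0)+p\sum_{i=1}^n\big(\varphi(a_i)-\varphi(0)\big)+(L'-L)F(x).$$

Equality holds exactly when the load of the original jobs stays in $\Phi$ throughout $[0,L)$. □

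**Proposition 1.** *If $F$ is decomposable, then $P(F)$ is solvable in polynomial time.*

**Proof.** The linear term contributes a constant, and the sets $B_i$ can be scheduled separately. Each $g_i$ is convex by (F2). For one class and a finite convex cost function, the algorithm of Kis and Szögi (2024, Section 4) finds an optimal schedule with integer start times in polynomial time.

Suppose that $g_i$ is finite only on $\{0,\dots,m_i\}$. Let $\gamma$ be the maximum of $|g_i|$ there, and let $L$ be the length of the horizon. Continue $g_i$ beyond $m_i$ with slope $2\gamma L+1$, which keeps it convex. A schedule within the capacity costs at most $\gamma L$, and an integer schedule exceeding it costs more. So the algorithm respects the capacity whenever this is possible. □

## 4. A reduction from planar satisfiability

Fix a finite set $\Phi$ and a length $p$. By Lemma 1, we consider only integer schedules. From now on we describe a job by its interval of permitted start times. To *fix a vector $w$ at $s$* means to create, for each class $a$, $w_a$ jobs that must start at $s$.

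### 4.1. Gadgets

A gadget consists of an interval of cells, some *own jobs* whose windows lie in that interval, and three *ports*. A port has a class and a *range*, which is an interval of start times. The range is divided into a nonempty *early* part followed by a nonempty *late* part.

One port is an *input* and two are *outputs*. Two ports share a class, and the third has a different class. The two ports of equal class have disjoint ranges, and if one of them is the input, it comes first.

A *filling* is a schedule of the own jobs together with any number of additional jobs, called *visitors*, of the two port classes. All jobs must lie inside the interval, and the load of every cell must be in $\Phi$.

A filling is *regular* if it has exactly three visitors, one for each port, having the class of that port and starting in its range. In a regular filling, an input is *open* if its visitor starts early, and an output is *open* if its visitor starts late. Other ports are *closed*. We require two properties.

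- **(G1)** For every $N$, if $N$ fillings together have $2N$ visitors of the shared class and $N$ visitors of the other class, then all of them are regular.
- **(G2)** No regular filling has three open ports, but any two ports are open together in some regular filling.

We will prove the following.

**Proposition 2.** *If there is a gadget for $\Phi$ and $p$, then $Q(\Phi,p)$ is strongly NP-hard.*

Reversing time gives the *mirror image* of a gadget, in which inputs and outputs exchange roles. Open ports remain open, (G1) and (G2) still hold, and an input still precedes an output of its class.

### 4.2. Connecting the gadgets

Place $N$ copies of the gadget or its mirror image along the time axis. Before, between and after them put *walls*. A wall consists of $p$ cells in which a maximal element of $\Phi$ is fixed, so no further job can meet it. The ports of each class are linearly ordered in time.

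A *circuit* is such a sequence together with a set of *arcs*. An arc joins an output to a later input of the same class. Each input is on at most one arc, and each output is on at most two. Arcs of the same class do not cross, that is, there are no arcs $(u,v)$ and $(u',v')$ with $u<u'<v<v'$.

A port on no arc is *pinned*. A *net* is either a pinned port, or an output together with the inputs joined to it. Each net receives as many jobs of its class as it has ports.

- A pinned port receives one job, which may start in the part of the range that makes the port open.
- Each arc $(u,v)$ receives an *inner job*. It may start from the first late time of $u$ to the last early time of $v$.
- Each net with an arc receives one *outer job*. It may start from the beginning of the first range of the net to the end of its last range.

These jobs, the own jobs and the walls form an instance of $Q(\Phi,p)$. Call a set of ports *admissible* if it contains every pinned port, at least one end of every arc, and at most two ports of every copy.

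**Lemma 4.** *The instance is solvable if and only if there is an admissible set.*

**Proof.** Given an admissible set, use (G2) to choose regular fillings in which all its ports are open. We assign the net jobs to the start times of the visitors. This is immediate for a pinned port.

Consider a net with output $u$. If $u$ is closed, then all inputs of the net are open. Put each inner job at its own input and the outer job at $u$. If $u$ is open, put each inner job at the port of the net just before its own input, and the outer job at the last input. All these start times are permitted.

Conversely, take a solution. No net job meets a wall, so the net jobs are the visitors of $N$ fillings. These are regular by (G1). Hence each port is occupied by exactly one net job.

We claim that the jobs of each net occupy its own ports. We use induction on the number of ports of that class lying between the first and the last port of the net. Since arcs do not cross, any other net of that class with a port between these two lies entirely between them. By induction, such nets occupy their own ports. The windows of the jobs of our net then leave them only its own ports, which proves the claim.

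It follows that pinned ports are open. If the output of a net is closed, only the outer job can occupy it. The last input is then occupied by its own inner job, and therefore so is the other input, if there is one. Thus all inputs of the net are open. By (G2), the open ports form an admissible set. □

### 4.3. Proof of Proposition 2

Satisfiability is NP-complete under the following restrictions (Dahlhaus et al., 1994, building on Lichtenstein, 1982):

- the variable–clause incidence graph is planar;
- each clause has two or three literals;
- each variable occurs in three clauses, twice with one sign and once with the other.

Draw the incidence graph in the plane with polygonal edges. Call the vertices and the bends *nodes*, and give them distinct abscissae. We require that exactly one segment reaches each vertex from the left. At a variable, this must be the segment of the literal that occurs once. Such a drawing is obtained from a straight-line drawing by adding a bounded number of bends near each vertex.

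Some output of the gadget differs in class from the input. Pinning the other output gives a *converter*, with one free input and one free output of different classes. Its mirror image converts in the opposite direction. We represent the nodes as follows.

| Node | Copy used |
|---|---|
| Clause with three literals | the gadget |
| Clause with two literals | a converter |
| Variable | a converter whose output serves both segments on the right |
| Bend with one segment on each side | a converter |
| Bend with both segments on the right | the gadget with its input pinned |
| Bend with both segments on the left | the mirror image of the previous copy |

Sweep a vertical line from left to right, appending copies to the circuit. Each segment crossed by the line is attached to an output that has already been placed. A marker divides the crossed segments. Those above it are attached to ports of one class, and those below it to ports of the other class. We treat each side as a stack whose top is next to the marker.

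To move the marker past a segment, pop the segment and append a converter. Join the output of the segment to the input of the converter. Then attach the segment to the output of the converter and push it onto the other stack.

When the line reaches a node, the segments ending there are consecutive. Move the marker so that they are next to it, on the sides given by the classes of the free inputs of the copy for this node. If no segment ends there, move the marker to the position of the node.

Now append the copy and process its free ports in time order. An input pops the stack of its class and is joined to the output of the popped segment. An output pushes one segment leaving the node, or both segments at a variable. These segments are assigned so that their vertical order is respected. Since an input precedes an output of its class, exactly the segments ending at the node are popped.

The stack discipline prevents crossings, so we obtain a circuit of polynomial size. Each edge of the incidence graph has become a chain that alternates between arcs and copies with two free ports. The chain runs from the port of its literal at the variable to a port of the clause.

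Suppose that the formula is satisfiable, and select one true literal in each clause. For every arc on a selected edge, take the end nearer to the variable along the chain. For every other arc, take the end nearer to the clause. Add the pinned ports. Each intermediate copy contributes one free port, each clause omits a port, and each variable contributes at most the free port of its true literal. The set is therefore admissible.

Conversely, let $O$ be admissible. Declare a literal true if its port at the variable is in $O$. Opposite literals are not both declared true, so this extends to an assignment. Every clause has a free port outside $O$. The other end of its arc is in $O$, so the next free port along the chain is not, and so on. We conclude that the port of the corresponding literal is in $O$. Hence every clause is satisfied.

Lemma 4 completes the reduction. All numbers in the instance are polynomially bounded. □

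## 5. Construction of the gadgets

We consider three types of finite sets $\Phi$.

**Type A.** There are classes $b\ne c$, vectors $o,h\in\mathbb Z_+^\nu$, and integers $K,k\ge1$ such that:

- for nonzero $z\in\mathbb Z_+^{\{b,c\}}$, we have $o+z\in\Phi$ exactly when $z\in\{b,\dots,Kb\}\cup\{c,\dots,kc\}$;
- for $z\in\mathbb Z_+^{\{b,c\}}$, we have $h+z\in\Phi$ exactly when $z\in\{0,b\}$;
- if $K=1$, then $o\in\Phi$.

**Type B.** There are classes $a\ne b$ and integers $k,k'\ge1$ such that

$$\Phi\cap\mathbb Z_+^{\{a,b\}}=\{ia+jb\mid 0\le i\le k,\ 0\le j\le k'\}\setminus\{0\}.$$

**Type C.** There are classes $a,b,c$ with $b\notin\{a,c\}$, where $a=c$ is allowed, such that:

- for $z\in\mathbb Z_+^{\{a,b\}}$, we have $c+z\in\Phi$ exactly when $|z|\le1$;
- $a\in\Phi$ and $a+b\in\Phi$, but $jb\notin\Phi$ for all $j\ge0$.

**Lemma 5.** *Every set of type A has a gadget with $p=2$.*

**Proof.** Use the cells $1,\dots,18$ and fix the following vectors.

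| Start time | 1, 3 | 2 | 5, 7, 9, 15 | 11, 13, 17 | 12 |
|---|---|---|---|---|---|
| Vector | $o+b$ | $(K-1)b$ | $o$ | $h$ | $b$ |

They produce these loads.

| Cells | 1, 4 | 2, 3 | 5–10, 15, 16 | 11, 14, 17, 18 | 12, 13 |
|---|---|---|---|---|---|
| Fixed load | $o+b$ | $o+Kb$ | $o$ | $h$ | $h+b$ |

The remaining own jobs are:

- $K-1$ jobs of class $b$ starting in $[4,15]$, and $K+1$ starting in $[7,15]$;
- $k-1$ jobs of class $c$ starting in $[5,6]$, and $k-1$ starting in $[7,15]$.

The ports are as follows.

| Port | Class | Early | Late |
|---|---|---|---|
| First output | $c$ | 5 | 6 |
| Second output | $c$ | 7–8 | 9–15 |
| Input | $b$ | 16 | 17 |

Below, *$b$-jobs* and *$c$-jobs* are the non-fixed jobs of these classes, including visitors. The definition of type A implies the following for every filling.

1. The $c$-jobs start in $[5,9]\cup\{15\}$, and the $b$-jobs start in $[4,10]\cup[14,17]$.
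2. A $c$-job starting at $s$ excludes $b$-jobs starting at $s-1$, $s$ and $s+1$.
3. A cell holds at most $k$ $c$-jobs and at most $K$ $b$-jobs. At most $K-1$ $b$-jobs start at 4, at most one starts at 10, and at most one starts in $[16,17]$.

No two $c$-jobs have the start times

$$(6,9),\quad(7,9),\quad(7,15),\quad(8,15)\quad\text{or}\quad(9,15).\tag{1}$$

Indeed, the start times left for $b$-jobs in $[7,15]$ would be $\{14,15\}$, $\{14,15\}$, $\{9,10\}$, $\{10\}$ and $\{7\}$, respectively. In each case $K+1$ $b$-jobs would share a cell.

By (1), the $c$-jobs starting in $[7,15]$ overlap pairwise, so they share a cell. The same holds for those starting in $[5,6]$. Each of these two ranges thus holds at most $k$ $c$-jobs, and so at most one visitor of class $c$. Under the hypothesis of (G1), each range holds exactly one in every filling.

Such a filling has $2k$ $c$-jobs, so two of them are disjoint. They start at some $s\in\{5,6\}$ and $s'\ge s+2$. Consider the $b$-jobs starting in $[4,15]$.

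- If $s=5$, they start in the sets $\{7,8\}$, $\{9,10\}$ and $\{14,15\}$.
- If $s=6$, they start in the sets $\{4,10\}$, $\{8,9\}$ and $\{14,15\}$.

Each set carries at most $K$ jobs, and the job at $s'$ excludes one of the three sets. The $2K$ own $b$-jobs therefore use up all the room. A visitor of class $b$ must start in $[16,17]$, and there is at most one. This proves (G1).

If all ports were open, there would be $c$-jobs at 6 and at 9 or 15, and a $b$-job at 16. This contradicts (1) or fact 2. The next table gives the three fillings required by (G2).

| Closed port | $c$-jobs ($k$ at each time) | Own $b$-jobs | Visitor of class $b$ |
|---|---|---|---|
| First output | 5, 9 | $K$ at 7; one at 14; $K-1$ at 15 | 16 |
| Second output | 6, 8 | $K-1$ at 4; one at 10; one at 14; $K-1$ at 15 | 16 |
| Input | 6, 15 | $K-1$ at 4; $K$ at 8; one at 10 | 17 |

Every load is $h$, $h+b$, $o+kc$, or $o+jb$ with $1\le j\le K$. The only exception is cell 5 in the last two rows when $K=1$. Its load is then $o\in\Phi$. □

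**Lemma 6.** *Every set of type B has a gadget with $p=2$.*

**Proof.** Use the cells $1,\dots,5$. Fix $(k-1)a+k'b$ at 1 and $(k-1)a+(k'-1)b$ at 4. The input has class $a$, early time 1 and late time 2. The outputs have classes $a$ and $b$, and both have early time 3 and late time 4.

Every visitor covers cell 2 or cell 4. Cell 2 has room for one visitor of class $a$ and none of class $b$. Cell 4 has room for one of each class. This gives (G1).

In a regular filling, cell 3 is covered precisely by the visitors of the closed ports. Since $0\notin\Phi$, some port is closed. If exactly one port is closed, then no cell is empty and neither capacity is exceeded. This gives (G2). □

**Lemma 7.** *Every set of type C has a gadget with $p=4$.*

**Proof.** Use the cells $1,\dots,22$. Fix $a$ at 1 and 19, and fix $c$ at 3, 8, 13 and 17. The fixed loads and the ports are as follows.

| Cells | 1, 2, 21, 22 | 3, 4, 19, 20 | 7, 12 | 5, 6, 8–11, 13–18 |
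|---|---|---|---|---|
| Fixed load | $a$ | $a+c$ | $0$ | $c$ |

| Port | Class | Early | Late |
|---|---|---|---|
| First output | $a$ | 5 | 6–7 |
| Second output | $a$ | 9–10 | 11–12 |
| Input | $b$ | 5–14 | 15 |

Visitors avoid cells 4 and 19, so they start in $[5,15]$. Each covers one of the cells 8, 11 and 15, and each of these cells has room for one visitor. Hence there are at most three visitors.

Each of the cells 7 and 12 must be covered by a visitor of class $a$. So one such visitor starts in $[5,7]$ and another starts in $[9,12]$. This proves (G1).

If both outputs are open, their visitors cover the cells 8, 9, 13 and 14. Every job starting in $[5,14]$ meets one of these cells, so the input is closed.

Finally, list the start times in the order of the ports in the table. The triples $(5,12,9)$, $(6,10,14)$ and $(6,11,15)$ give regular fillings in which only the first, only the second and only the third port is closed, respectively. Two visitors overlap only in cell 12 of the first filling, where the load is $a+b\in\Phi$. □

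Proposition 2 and Lemmas 2 and 5–7 give the following.

**Corollary 1.** *Problem $Q(\Phi,p)$ is strongly NP-hard for every fixed $p\ge2$ if $\Phi$ is of type A or B, and for every fixed $p\ge4$ if $\Phi$ is of type C.*

## 6. Proof of the dichotomy

### 6.1. Capacity constraints

**Lemma 8.** *Let $E\subset\mathbb Z_+^T$ be finite and down-closed, and let it contain the unit vectors of $T$.*

*(i) If $E$ is not a product of simplices on $T$, then $E$ is of type A.*

*(ii) Suppose that $E$ is not a simplex on $T$, and that it contains at least one of $2b$, $b+c$, $2c$ for all distinct $b,c\in T$. Then $E\setminus\{0\}$ is of type A or B.*

**Proof.** (i) Call $b$ and $c$ *twins* if $y+b\in E\Leftrightarrow y+c\in E$ for all $y\in\mathbb Z_+^T$. This is an equivalence relation. Say that distinct classes $b,c$ *conflict* if there is an $o\in\mathbb Z_+^T$ with $o+b,\,o+c\in E$ and $o+b+c\notin E$.

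Suppose that all conflicting pairs are twins. Any two classes in the support of a minimal vector outside $E$ conflict, so each such vector is supported on one twin class. For vectors supported on a twin class, membership in $E$ depends only on their size. Hence $E$ is a product of simplices.

Otherwise, take $b,c$ that conflict at some $o$ and are not twins. Let $K$ and $k$ be maximal with $o+Kb\in E$ and $o+kc\in E$. The first and third conditions of type A hold, and it remains to find $h$.

If $\max\{K,k\}\ge2$, name the classes so that $K\ge2$, and let $h=o+(K-1)b$. If $K=k=1$, name them so that $y+b\in E$ and $y+c\notin E$ for some $y$. Then let $h=y+jb$, where $j$ is maximal subject to $h+b\in E$. In both cases $h+b\in E$ and $h+2b,\,h+c\notin E$, as required.

(ii) If $E$ is a product of at least two simplices, two classes from different groups show that $E\setminus\{0\}$ is of type B.

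Otherwise, take the data from (i). We have $h\ne0$, because $c\in E$. If $K=1$, then also $k=1$, and $o\ne0$ by the hypothesis on $2b$, $b+c$, $2c$. So the same data show that $E\setminus\{0\}$ is of type A. □

**Proof of Theorem 2.** If $D$ is a product of simplices, apply Proposition 1 to the function that is $0$ on $D$ and $+\infty$ elsewhere. Otherwise, apply Lemma 8(i) and Corollary 1. Membership in NP follows from Lemma 1. □

### 6.2. Faces of a cost function

For $x\in\operatorname{dom}F$, let $T(x)=\{a\mid x+a\in\operatorname{dom}F\}$. For $a,b\in T(x)$, not necessarily distinct, put

$$H_{ab}(x)=F(x+a+b)-F(x+a)-F(x+b)+F(x).$$

By (F2), $0\le H_{ab}(x)\le+\infty$.

**Lemma 9.** *Let $x\in\operatorname{dom}F$ and $U\subseteq T\subseteq T(x)$. Let $\omega\ge0$ be a rational with $\omega\le H_{ab}(x)$ for all $a,b\in U$. For $z\in\mathbb Z_+^T$ define*

$$G(z)=F(x+z)-F(x)-\sum_{a\in T}z_a\Delta_aF(x)-\omega\max\{z(U)-1,0\},$$

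*and let $E=\{z\in\mathbb Z_+^T\mid G(z)=0\}$. Then $E$ is finite and down-closed, and it contains the unit vectors of $T$. If $\omega=0$, then $E$ is a face of $F$. If $\omega>0$, then $\{z\in E\mid z(U)\ge1\}$ is a face of $F$.*

**Proof.** The function $G$ vanishes at $0$ and at the unit vectors. Let $G(z)$ be finite. Then $G(z+a)-G(z)$ equals $\Delta_aF(x+z)-\Delta_aF(x)$, reduced by $\omega$ if $a\in U$ and $z(U)\ge1$. In the latter case $z\ge b$ for some $b\in U$, and (F2) gives

$$\Delta_aF(x+z)-\Delta_aF(x)\ge H_{ab}(x)\ge\omega.$$

Thus $G$ is nondecreasing. It follows that $G\ge0$ and that $E$ is down-closed.

By (F2) and (F3), for each $a\in T$ and large $j$, either $x+ja\notin\operatorname{dom}F$ or $\Delta_aF(x+ja)\ge\Delta_aF(ja)>\Delta_aF(x)+\omega$. In both cases $(j+1)a\notin E$, so $E$ is finite.

Finally, consider the affine function

$$\varphi(z)=F(x)+\sum_{a\in T}z_a\Delta_aF(x)+\omega(z(U)-1).$$

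The difference $F(x+z)-\varphi(z)$ equals $G(z)$ if $z(U)\ge1$, and $G(z)+\omega$ otherwise. This gives the two faces. □

Let $Z(x)$ be the face obtained with $T=T(x)$ and $\omega=0$.

### 6.3. Functions without a hard face

**Proposition 3.** *If $F$ has no face of type A, B or C, then $F$ is decomposable.*

**Proof.** By Lemma 8(i), each $Z(x)$ is a product of simplices on $T(x)$. We call its groups the *groups at $x$*. Two classes $a,b$ are in the same group exactly when $Z(x)\cap\mathbb Z_+^{\{a,b\}}$ is a triangle $\{z\mid |z|\le k\}$. Otherwise this set is a rectangle. Moreover, $H_{ab}(x)>0$ exactly when $a+b\notin Z(x)$, that is, when $a$ and $b$ lie in one group of capacity one.

*Step 1: $H(x)$ is constant on each group of capacity one.*

Let $a\ne b$ be in such a group, and suppose that $H_{aa}(x)$, $H_{ab}(x)$ and $H_{bb}(x)$ are not all equal. Their minimum $\omega$ is then positive and finite. Apply Lemma 9 with $U=T=\{a,b\}$.

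The set $E$ contains some but not all of $2a$, $a+b$, $2b$, so it is not a simplex. By Lemma 8(ii), the face $E\setminus\{0\}$ is of type A or B, a contradiction.

*Step 2: if $x+c\in\operatorname{dom}F$, then distinct classes $a,b\in T(x+c)$ are in the same group at $x+c$ exactly when they are in the same group at $x$.*

Here $c$ may equal $a$ or $b$. All three classes belong to $T(x)$.

First let $H_{ac}(x)=H_{bc}(x)=0$. The marginal costs of $a$ and $b$ are then the same at $x$ and at $x+c$. For $z\in\mathbb Z_+^{\{a,b\}}$, it follows that $z\in Z(x+c)$ exactly when $c+z\in Z(x)$. These vectors $z$ form a triangle if $a,b$ are in the same group at $x$, and a rectangle otherwise.

By symmetry, it remains to treat $\omega:=H_{ac}(x)>0$. This value is finite, since $a\in T(x+c)$. Let $T=\{a,b,c\}$, and let $U$ consist of the members of $T$ in the group of $c$ at $x$. Then $a,c\in U$. By Step 1, $H_{ij}(x)=\omega$ for all $i,j\in U$.

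Let $E$ be given by Lemma 9. For $i\in\{a,b\}$, the difference $\Delta_iF(x+c)-\Delta_iF(x)$ is $\omega$ if $i\in U$ and $0$ otherwise. Substitution into $G$ gives

$$z\in Z(x+c)\iff c+z\in E\qquad\text{for }z\in\mathbb Z_+^{\{a,b\}}.\tag{2}$$

Suppose that $b\in U$. Then $U=T$, the set $E$ contains every $z\in\mathbb Z_+^T$ with $|z|=2$, and $E\setminus\{0\}$ is a face. By Lemma 8(ii), $E$ must be a simplex. By (2), $a$ and $b$ are in the same group at $x+c$, as they are at $x$.

Suppose that $b\notin U$, so that $a$ and $b$ are in different groups at $x$. Assume for a contradiction that at $x+c$ they are in one group, of capacity $k$. By (2), $c+kb\in E$, and hence $kb\in E$.

The sets $E$ and $Z(x)$ agree on the vectors $z\in\mathbb Z_+^T$ with $z(U)\le1$. Thus $kb\in Z(x)$. Since $Z(x)$ is a product, $a+kb\in Z(x)$, and therefore $a+kb\in E$. Now put

$$\Phi=\{z\in\mathbb Z_+^T\mid z+(k-1)b\in E,\ z(U)\ge1\}.$$

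This is a face: it arises from the face in Lemma 9 by moving the base point from $x$ to $x+(k-1)b$. It contains $a$ and $a+b$, and no vector $jb$ with $j\ge 0$. By (2), for $z\in\mathbb Z_+^{\{a,b\}}$ it contains $c+z$ exactly when $|z|\le1$. So $\Phi$ is of type C, a contradiction.

*Step 3: the decomposition.*

Let $B_1,\dots,B_q$ be the groups at $0$. By Step 2 and induction on $|x|$, the groups at $x$ are the nonempty sets $B_i\cap T(x)$. Together with Step 1, this gives, for $a,b,c\in T(x)$,

$$H_{ac}(x)=H_{bc}(x)\quad\text{if }a,b\text{ lie in the same }B_i,\tag{3}$$

$$H_{ab}(x)=0\quad\text{if }a,b\text{ lie in different sets }B_i.\tag{4}$$

After subtracting an affine function, we may assume that $F$ vanishes at $0$ and at the unit vectors.

Let $a,b\in B_i$. We show by induction on $|x|$ that $F(x+a)=F(x+b)$ for all $x$. This holds for $x=0$, so write $x=y+c$. If $F(y+c)=\infty$ or $F(y+a)=F(y+b)=\infty$, both sides are infinite. Otherwise, the equality follows from (3) at $y$. Consequently, the restriction $x^i$ of $x$ to $B_i$ satisfies $F(x^i)=g_i(x(B_i))$ for some function $g_i$.

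It remains to show that $F(x)=\sum_iF(x^i)$, again by induction on $|x|$. This is clear if $x$ is supported on one $B_i$. Otherwise, write $x=y+a+b$ with $a,b$ in different sets $B_i$. If $F(y+a)$ or $F(y+b)$ is infinite, both sides are infinite, by induction and (F1). If both are finite, (4) gives

$$F(x)=F(y+a)+F(y+b)-F(y).$$

The function $x\mapsto\sum_iF(x^i)$ satisfies the same identity, which completes the induction. □

**Proof of Theorem 1.** The decomposable case is Proposition 1. Otherwise, $F$ has a face of type A, B or C by Proposition 3, and Corollary 1 and Lemma 3 apply. □

## 7. Applications

### 7.1. Application to problem $P_3$

In $P_3$ we have $F(x)=\sum_{a=1}^{\nu}f_a(x_a)$ for $|x|\le m$, and $F(x)=+\infty$ otherwise.

**Corollary 2.** *Fix $\nu$, $m$ and convex functions $f_1,\dots,f_\nu$ with rational values on $\{0,\dots,m\}$. Problem $P_3$ is solvable in polynomial time if $\nu=1$, or $m=1$, or every $f_a$ is affine on $\{0,\dots,m\}$. In all other cases it is strongly NP-hard for every fixed $p\ge4$.*

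**Proof.** In the three listed cases $F$ is decomposable. Otherwise, some $f_a$ has a positive second difference at some $j\in\{1,\dots,m-1\}$, and there is a class $b\ne a$.

Since $H_{ab}((m-1)a)=\infty$, a decomposition would have to put $a$ and $b$ in the same set $B_i$. This would imply $H_{aa}=H_{ab}$ wherever both are defined. However, $H_{aa}((j-1)a)>0=H_{ab}((j-1)a)$. Now apply Theorem 1. □

### 7.2. Application to two machines

**Corollary 3.** *For every fixed $p\ge2$, it is strongly NP-complete to decide whether jobs of length $p$ can meet their windows on two machines in each of the following settings.*

*(i) Some jobs need one additional resource of capacity one.*

*(ii) Each job needs either one arbitrary machine or both machines.*

*(iii) Each job needs the first machine, the second machine, or both.*

**Proof.** The sets of permitted loads are

$$\{x_1+x_2\le2,\ x_1\le1\},\qquad\{x_1+2x_2\le2\},\qquad\{x_1+x_3\le1,\ x_2+x_3\le1\}.$$

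The first two are neither triangles nor rectangles. If the third were a product of simplices, all three classes would lie in one group of capacity one, yet it contains $(1,1,0)$. Theorem 2 applies. □

In (i) and (ii) the bound on $p$ is best possible unless P = NP, by the algorithms of Błażewicz (1979) and of Baptiste and Schieber (2003) for $p=1$.

Case (i) also asks whether $P_3$ has optimum zero when $\nu=m=2$, $f_1(x)=\max\{x-1,0\}$ and $f_2=0$. Hence, unless P = NP, problem $P_3$ cannot be approximated within any factor in polynomial time, even for $p=2$.

### 7.3. Application to a single resource

Finally, the unit requirements in $P_1$ are essential, even without machines or capacities.

**Corollary 4.** *Suppose that every job needs one or two units of a single resource with cost function $f(u)=u^2$. Minimizing the total cost is strongly NP-hard for every fixed $p\ge2$.*

**Proof.** The face $\{b,2b,c\}$ of Example 1 is of type A, with $o=0$, $h=b$, $K=2$ and $k=1$. Apply Corollary 1 and Lemma 3. □

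## 8. Conclusions

We have classified the scheduling of equal-length jobs with time windows for every cost function satisfying (F1)–(F3) and every $p\ge4$. For finite capacity systems the classification holds for every $p\ge2$. Unless P = NP, the only tractable cases are independent copies of the problem solved by Kis and Szögi. This settles the complexity of their problem $P_3$.

Three questions remain. For $p\in\{2,3\}$, our proof leaves open the functions that have a face of type C but none of type A or B. For $p=1$ there are further tractable cases, so a different classification is needed. Lastly, we have not treated costs of linear growth on unboundedly many machines, which (F3) excludes.

## References

Baptiste, P., 2003. A note on scheduling multiprocessor tasks with identical processing times. Comput. Oper. Res. 30, 2071–2078.

Baptiste, P., Schieber, B., 2003. A note on scheduling tall/small multiprocessor tasks with unit processing time to minimize maximum tardiness. J. Sched. 6, 395–404.

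Bendotti, P., Brunod Indrigo, L., Chrétienne, P., Escoffier, B., 2024. Resource leveling: complexity of a UET two-processor scheduling variant and related problems. arXiv:2406.08104.

Bernhart, F., Kainen, P.C., 1979. The book thickness of a graph. J. Combin. Theory Ser. B 27, 320–331.

Błażewicz, J., 1979. Deadline scheduling of tasks with ready times and resource constraints. Inform. Process. Lett. 8, 60–63.

Błażewicz, J., Lenstra, J.K., Rinnooy Kan, A.H.G., 1983. Scheduling subject to resource constraints: classification and complexity. Discrete Appl. Math. 5, 11–24.

Brucker, P., Kravchenko, S., 2008. Scheduling jobs with equal processing times and time windows on identical parallel machines. J. Sched. 11, 229–237.

Dahlhaus, E., Johnson, D.S., Papadimitriou, C.H., Seymour, P.D., Yannakakis, M., 1994. The complexity of multiterminal cuts. SIAM J. Comput. 23, 864–894.

Dürr, C., Hurand, M., 2011. Finding total unimodularity in optimization problems solved by linear programs. Algorithmica 59, 256–268.

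Elffers, J., de Weerdt, M., 2014. Scheduling with two non-unit job lengths is NP-complete. arXiv:1412.3095.

Kis, T., Szögi, E., 2024. Scheduling jobs to minimize a convex function of resource usage. Comput. Oper. Res. 169, 106748.

Lichtenstein, D., 1982. Planar formulae and their uses. SIAM J. Comput. 11, 329–343.

Simons, B., 1983. Multiprocessor scheduling of unit-time jobs with arbitrary release times and deadlines. SIAM J. Comput. 12, 294–299.

Simons, B., Sipser, M., 1984. On scheduling unit-length jobs with multiple release time/deadline intervals. Oper. Res. 32, 80–88.
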